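# The typical eigenstructure of randomly perturbed Hermitian pencils and matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic eigenstructure of an $n\times n$ Hermitian matrix polynomial of fixed degree, with coefficients of bounded norm, whose constant coefficient is perturbed by a normalized Wigner matrix. The unperturbed polynomial may be singular. The Wigner matrix is complex Hermitian, or real symmetric if the polynomial is real. Its entries need no moments beyond the second, and they may be discrete. We prove that, in probability and up to $o(n)$, the numbers of real eigenvalues with positive and with negative sign characteristic in a bounded interval are $n$ times the positive and the negative variation of an explicit inertia function. In bounded regions, the non-real eigenvalues follow a deterministic measure given by a min–max formula. Neither law depends on the distribution of the entries. For convergent sequences of pencils with absolutely continuous Wigner noise in both coefficients, this identifies, up to $o(n)$, which of the many generic eigenstructures occurs. We also prove, for Wigner entries, the law predicted by Feinberg and Riser for random matrices that are self-adjoint with respect to a signature matrix.

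## 1. Introduction

The eigenvalues of a Hermitian pencil $A+\lambda B$, or of a Hermitian matrix polynomial, are real or come in conjugate pairs. The real ones carry signs, the *sign characteristic*, which govern their behavior under perturbation and the stability of the underlying system [13, 18]. Almost all unstructured square pencils have the same eigenstructure. De Terán, Dmytryshyn, and Dopico [10] showed that Hermitian pencils are different. There is one generic eigenstructure for each pair $(c,d)$, where $c$ counts the real eigenvalues with positive sign and $d$ counts the conjugate pairs. In their numerical experiment, the number of real eigenvalues of a shifted random pencil runs through all its possible values as the shift grows.

Genericity does not tell us which of these roughly $n^2/4$ eigenstructures occurs when a given large pencil is subject to noise. That is the question of this paper. The closest earlier results are the following.

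- **Unstructured problems.** Universal limit laws are known for matrices [25], pencils [5], and matrix polynomials [2] with independent entries, and for elliptic matrices [22]. See [15] for noncommutative polynomials in random matrices. A weak limit alone cannot distinguish real eigenvalues from nearby non-real ones, and it does not see signs.
- **Inertia bounds.** Changes of inertia give lower bounds for the number of real eigenvalues [20]. These bounds can miss all of them.
- **Centered Gaussian coefficients.** The expected number of real eigenvalues has order $\sqrt n$ [17].
- **Indefinite inner products.** Wojtylak [28] treated inner products with one negative square. Feinberg and Riser [11] used diagrammatic methods to predict the spectrum of a Gaussian Hermitian matrix times an indefinite metric. They reported numerical evidence that the answer does not depend on the distribution of the entries.
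- **Eigenvectors.** Eigenstate thermalization [7, 8] evaluates quadratic forms on the eigenvectors of a deformed Wigner matrix. The sign of a simple real eigenvalue is the sign of such a form, and the mean value found there reappears in our formula for $\iota'$. We do not use these results.

Let $\mathcal Q_n$ be Hermitian $n\times n$ matrix polynomials of fixed degree with uniformly bounded coefficients, and set
$$\mathcal P_n(\lambda)=\mathcal Q_n(\lambda)+n^{-1/2}W_n ,$$
where $W_n$ is a Wigner matrix with entries of variance one. If $W_n$ is real, we require $\mathcal Q_n$ to be real. By scaling, this covers every fixed noise level. For real $x$, let $\iota_n(x)$ be the mass given to $(0,\infty)$ by the free convolution of the eigenvalue distribution of $\mathcal Q_n(x)$ with the semicircle law. We prove (Theorem 5.1 and Corollary 5.2) that the following hold in probability.

- In a bounded interval $I$, the number of real eigenvalues of $\mathcal P_n$ with sign $\pm$ is $n\int_I(\iota_n')_\pm\,dx+o(n)$. The real Jordan blocks of size at least two in $I$ have total size $o(n)$.
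- In bounded regions, the whole spectrum follows a deterministic measure whose potential is a min–max over three real variables. The non-real part of this measure vanishes near every real point where $\iota_n'\ne0$.

Theorem 5.1 also allows noise in the other coefficients. To our knowledge, no universal law for the real eigenvalues and their signs was previously known in this generality.

The noise is essential. The pencil $\bigoplus_{j\le n/2}(\lambda-j/n)\operatorname{diag}(1,-1)$ has $n$ real eigenvalues, but $\iota_n\equiv1/2$ by symmetry. So noise of any fixed level removes all but $o(n)$ of them from every bounded interval.

The proof compares two bounds. The limit distribution of all the eigenvalues bounds the number of real ones from above, and the inertia bounds it from below. The central step, Theorem 4.1, shows that the two bounds coincide. No information on individual eigenvalues or eigenvectors is needed, which is why two moments suffice.

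Section 2 fixes the notation, and Section 3 contains the technical results. Section 4 studies the limit measure near the real axis, and Section 5 proves the limit law. Section 6 works out three examples, and Section 7 summarizes the results.

## 2. Basic definitions and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_2=(n^{-1}\operatorname{tr}X^*X)^{1/2}$, $|X|=(X^*X)^{1/2}$, and $t_\pm=\max(\pm t,0)$. In estimates, $c$ and $C$ are positive constants independent of $n$.

Fix $g\ge1$. A matrix polynomial $\mathcal P(\lambda)=\sum_{k=0}^g\lambda^kA_k$ is *Hermitian* if every $A_k$ is Hermitian, and *regular* if $\det\mathcal P\not\equiv0$. The finite eigenvalues of a regular polynomial are the zeros of $\det\mathcal P$, and its infinite eigenvalue has multiplicity $gn-\deg\det\mathcal P$.

Let $\mathcal P$ be Hermitian and regular. By Rellich's theorem, the eigenvalues of the matrix $\mathcal P(x)$, $x\in\mathbb R$, can be arranged as $n$ real analytic functions. If one of them equals $\gamma(x-x_0)^k+\cdots$, with $\gamma\neq0$ and $k\ge1$, we say that $\mathcal P$ has a *real block* at $x_0$ of size $k$ whose sign is that of $\gamma$. The sizes are the partial multiplicities and the signs form the sign characteristic [13, 18]. For a pencil, the blocks of size one are the summands $\pm(\lambda-x_0)$ of the Hermitian Kronecker canonical form.

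For an interval $I$, let $N_\pm(I)$ be the number of real blocks in $I$ of size one and sign $\pm$. Let $N_*(I)$ be the total size of the other real blocks in $I$. Then $N=N_++N_-+N_*$ counts the real eigenvalues with multiplicity.

We denote by $\mathcal B_{c,d}$ the set of Hermitian pencils with $n$ distinct finite eigenvalues, of which $2d$ are non-real and $c$ are real with positive sign. These are the generic bundles of [10, Theorem 4.1].

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A *Wigner matrix over $\mathbb F$* is a Hermitian matrix $W_n$ whose entries on and above the diagonal are independent, with the following distributions. The entries above the diagonal are copies of a fixed $\mathbb F$-valued variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$, and with $\mathbb E\xi^2=0$ if $\mathbb F=\mathbb C$. The diagonal entries are copies of a fixed real variable with finite variance.

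Limits are taken in a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\tau$. The basic example is $M_n(\mathbb C)$ with $\tau=n^{-1}\operatorname{tr}$. The *moments* of a tuple are the values of $\tau$ on all words in its members. Throughout, $s$ is a semicircular element of variance one, free from $\mathcal A$, in a larger algebra of the same kind. The Fuglede–Kadison determinant is $\Delta(T)=\exp\tau(\log|T|)$. We use the following known facts.

**Theorem 2.1.**

(a) ([12, 6]) *$\Delta$ is multiplicative and $\Delta(T^*)=\Delta(T)$. If $f$ is holomorphic and operator-valued, then $\log\Delta(f(z))$ is subharmonic, and it is harmonic where $f(z)$ is invertible.*

(b) (Subordination; [27], [19, Chapter 10]) *Let $H\in M_k(\mathcal A)$ and $S\in M_k(\mathbb C)$ be self-adjoint, let $\varepsilon\neq0$ be real, and put $G=(\mathrm{id}\otimes\tau)\big((H+S\otimes s+i\varepsilon)^{-1}\big)$. The conditional expectation of $(H+S\otimes s+i\varepsilon)^{-1}$ onto $M_k(\mathcal A)$ is $(H+i\varepsilon-SGS)^{-1}$.*

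(c) (Asymptotic freeness; [1, Theorem 5.4.5]) *Let $W_n$ be Wigner matrices all of whose entries are bounded, centered, and of variance one. Let $B_n$ be tuples of deterministic Hermitian matrices of bounded norm whose moments converge to those of a tuple $a$ in $\mathcal A$. Then the moments of $(B_n,n^{-1/2}W_n)$ converge in probability to those of $(a,s)$.*

Put $\chi_K(t)=\max(-K,\min(t,K))$. We say that tuples $A_n=(A_{0,n},\dots,A_{g,n})$ of possibly random Hermitian matrices *converge* to a self-adjoint tuple $a=(a_0,\dots,a_g)$ in $\mathcal A$ if, for some $K$, the following hold in probability:

- $\|A_{k,n}-\chi_K(A_{k,n})\|_2\to0$ for every $k$;
- the moments of $(\chi_K(A_{k,n}))_k$ converge to those of $a$.

The same then holds for every larger $K$. Every deterministic sequence of bounded norm has a convergent subsequence.

With a tuple $a$ we associate
$$q(z)=\sum_{k=0}^gz^ka_k,\qquad h(z)=q(z)+s,$$
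and the *inertia function*, the *potential*, and the *limit measure*
$$\iota(x)=\tau\big(\mathbf 1_{(0,\infty)}(h(x))\big),\qquad U(z)=\log\Delta(h(z)),\qquad \mu=\frac1{2\pi}\nabla^2U .\tag{2.1}$$
Here $x\in\mathbb R$, $z\in\mathbb C$, and $\nabla^2$ is the distributional Laplacian. By Theorem 2.1(a), $\mu$ is a positive measure and $U(\bar z)=U(z)$.

## 3. Some technical results

We begin with a variational formula for the potential. For $T\in\mathcal A$, $\zeta=\alpha+i\beta$, and $r,\varepsilon\ge0$, set
$$F_\varepsilon(\zeta,r)=\tau\log(|T-\zeta|^2+r^2)+\alpha^2-\beta^2-(r-\varepsilon)^2 .$$
When $|T-\zeta|^2+r^2$ is invertible, let $w$ be the trace of its inverse. We call such a point $(\zeta,r)$ a *saddle* of $F_\varepsilon$ if
$$w\le1,\qquad r(1-w)=\varepsilon,\qquad \zeta=\tau\big((|T-\zeta|^2+r^2)^{-1}(T-\zeta)^*\big).\tag{3.1}$$
The last two conditions say that $\nabla F_\varepsilon=0$. Related formulas for Brown measures and determinants appear in [14, 29]. We need the min–max form because it gives an upper bound for *every* choice of $\alpha$.

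**Proposition 3.1.** *For every $T\in\mathcal A$,*
$$2\log\Delta(T+s)=\min_{\alpha\in\mathbb R}\ \max_{\beta\in\mathbb R,\ r\ge0}F_0(\alpha+i\beta,r)\ \ge-1 .\tag{3.2}$$
*This number is the value of $F_0$ at any of its saddles. Moreover, for $0<\varepsilon\le1$,*
$$\big|\tau\log(|T+s|^2+\varepsilon^2)-2\log\Delta(T+s)\big|\le4\varepsilon.\tag{3.3}$$

*Proof.* On $M_2(\mathcal A)$ put $\tau_2=\operatorname{tr}\otimes\tau$ and $L(X)=\tau_2\log|X|$. Let $X$ be invertible. Multiplicativity of the determinant and the inequality $\log t\le t-1$, applied to $|1+X^{-1}E|^2$, give
$$L(X+E)\le L(X)+\operatorname{Re}\tau_2(X^{-1}E)+\tfrac12\tau_2\big((XX^*)^{-1}EE^*\big).\tag{3.4}$$
For $u\in\mathbb C$ define
$$X(u,\beta,r)=\begin{bmatrix}ir&T-u-i\beta\\ T^*-u+i\beta&ir\end{bmatrix},\qquad
\Phi_\varepsilon(u,\beta,r)=L(X(u,\beta,r))+\operatorname{Re}u^2-\beta^2-(r-\varepsilon)^2 .$$
The function $\Phi_\varepsilon$ is subharmonic in $u$. For $u=\alpha$ real,
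$$XX^*=X^*X=\operatorname{diag}\big(|(T-\zeta)^*|^2+r^2,\ |T-\zeta|^2+r^2\big),$$
and the two diagonal entries have the same distribution. Hence $\Phi_\varepsilon(\alpha,\beta,r)=F_\varepsilon(\zeta,r)$.

Suppose that $X(\alpha,\beta,r)$ is invertible, and increase its arguments by $(\delta+it,\beta',r')$, where $\delta,t,\beta',r'$ are real. The increment $E$ is a scalar $2\times2$ matrix, so the last term of (3.4) equals $w(\delta^2+t^2+\beta'^2+r'^2)$. The off-diagonal entries of $X^{-1}$ are adjoint to each other, so the term linear in $t$ vanishes. Therefore
$$\begin{aligned}\Phi_\varepsilon(\alpha+\delta+it,\beta+\beta',r+r')\le{}&F_\varepsilon(\zeta,r)+\nabla F_\varepsilon(\zeta,r)\cdot(\delta,\beta',r')\\&+(1+w)\delta^2-(1-w)(t^2+\beta'^2+r'^2).\end{aligned}\tag{3.5}$$

*Step 1: $\Psi_\varepsilon(\alpha)=\max_{\beta,r}F_\varepsilon(\alpha+i\beta,r)$ is convex.* Let first $\varepsilon>0$. We have $\partial_rF_\varepsilon=2rw-2(r-\varepsilon)$ and $0<w\le r^{-2}$. So the maximum is attained with $\varepsilon\le r\le1+\varepsilon$, and with $\beta$ bounded locally uniformly in $\alpha$. In particular, $\Psi_\varepsilon$ is continuous.

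At a maximizer, $\partial_\beta F_\varepsilon=\partial_rF_\varepsilon=0$ and $w=1-\varepsilon/r<1$. Thus (3.5) with $\delta=0$ gives
$$\Phi_\varepsilon(u,\beta,r)\le\Psi_\varepsilon(\operatorname{Re}u)\qquad\text{for all }u,\beta,r .$$
Let $(\beta,r)$ be a maximizer at $\alpha$. The mean value inequality for $\Phi_\varepsilon(\cdot,\beta,r)$ shows that $\Psi_\varepsilon(\alpha)$ is at most the mean of $\Psi_\varepsilon(\operatorname{Re}u)$ over any circle centered at $\alpha$. So $\Psi_\varepsilon(\operatorname{Re}u)$ is subharmonic, which means that $\Psi_\varepsilon$ is convex.

For $0\le\varepsilon\le1$ the maxima can be restricted to $r\le2$. Hence
$$|\Psi_\varepsilon-\Psi_0|\le4\varepsilon,\tag{3.6}$$
and $\Psi_0$ is convex too. It attains its minimum, since $\Psi_0(\alpha)\ge F_0(\alpha,1)\ge\alpha^2-1$.

*Step 2: the value at a saddle is $\min\Psi_\varepsilon$.* At a saddle $(\zeta,r)$, inequality (3.5) gives $\Psi_\varepsilon(\alpha+\delta)\le F_\varepsilon(\zeta,r)+2\delta^2$, with equality for $\delta=0$. A convex function with this property is minimal at $\alpha$.

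*Step 3: identification of the minimum.* For $\varepsilon>0$ put
$$\rho=\varepsilon\,\tau\big((|T+s|^2+\varepsilon^2)^{-1}\big),\qquad r=\varepsilon+\rho,\qquad\zeta=\tau\big((|T+s|^2+\varepsilon^2)^{-1}(T+s)^*\big).$$
Apply Theorem 2.1(b) with $H=X(0,0,0)$ and $S=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then
$$G=\begin{bmatrix}-i\rho&\bar\zeta\\ \zeta&-i\rho\end{bmatrix},\qquad H+i\varepsilon-SGS=X(\alpha,\beta,r).$$
The resulting identity $G=(\mathrm{id}\otimes\tau)(X^{-1})$ says that $\rho=rw$ and that the last equation in (3.1) holds. So $(\zeta,r)$ is a saddle, and it depends smoothly on $\varepsilon$.

Along this curve, $F_\varepsilon(\zeta,r)$ has derivative $2(r-\varepsilon)=2\rho$. The function $\tau\log(|T+s|^2+\varepsilon^2)$ has the same derivative, and both are $2\log\varepsilon+o(1)$ as $\varepsilon\to\infty$. By Step 2,
$$\tau\log(|T+s|^2+\varepsilon^2)=\min\Psi_\varepsilon .$$
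Letting $\varepsilon\downarrow0$ and using (3.6) proves (3.2) and (3.3). ∎

By (3.3), $U$ is a uniform limit of continuous functions, so it is continuous.

We turn to the inertia function. For $x\in\mathbb R$ and $\eta>0$ set
$$m=\tau\big((h(x)-i\eta)^{-1}\big),\quad\omega=i\eta+m,\quad b=\operatorname{Im}\omega,\quad R=(q(x)-\omega)^{-1},\quad V=RR^*.\tag{3.7}$$
The estimates on $\omega$ in the next lemma are of the type introduced by Biane [3].

**Lemma 3.2.**

(a) *We have $\tau(R)=m$ and $\tau(V)=1-\eta/b$. Also, $|\tau(RY)|\le\|Y\|$ for every $Y\in\mathcal A$, and the distribution of $h(x)$ has no atoms.*

(b) *The number $b$ increases with $\eta$, and $\omega$ has a limit as $\eta\downarrow0$.*

(c) *The function $\iota$ is continuously differentiable and, for $0<\eta\le1$,*
$$\big|\pi\iota'(x)-\operatorname{Im}\tau(Rq'(x))\big|\le6\,\|q'(x)\|\,\eta^{1/3}.$$

(d) *$2\log\Delta(q(x)-\omega)+\operatorname{Re}\omega^2\le2U(x)$.*

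*Proof.* Part (a). Theorem 2.1(b) gives
$$\tau\big((h(x)-i\eta)^{-1}Y\big)=\tau(RY)\qquad(Y\in\mathcal A).\tag{3.8}$$
So $m=\tau(R)$, whose imaginary part reads $b-\eta=b\,\tau(V)$. Since $\tau(V)\le1$, the Cauchy–Schwarz inequality bounds $\tau(RY)$. In particular $|m|\le1$. The same argument applies to $h(x)-t$ for every real $t$, so the distribution of $h(x)$ has a bounded density.

Part (b). Differentiating $\omega=i\eta+\tau(R)$ gives $d\omega/d\eta=i/(1-\tau(R^2))$, where
$$\operatorname{Re}\big(1-\tau(R^2)\big)=1-\tau(V)+2b^2\tau(V^2)\ge\frac\eta b+2b^2\tau(V)^2 .\tag{3.9}$$
This is positive, so $b$ increases. If $\tau(V)\le1/2$, the right-hand side is at least $1/2$. Otherwise it is at least $\eta/b+b^2/2\ge\eta^{2/3}$. Hence $|d\omega/d\eta|\le2\eta^{-2/3}$ for $\eta\le1$, and this bound is integrable at $0$.

Part (c). The functions $\frac12+\frac1\pi\tau(\arctan(h(x)/\eta))$ tend to $\iota(x)$ as $\eta\downarrow0$. By (3.8), their derivatives in $x$ are $\frac1\pi\operatorname{Im}\tau(Rq'(x))$. Moreover,
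$$|\partial_\eta\tau(Rq')|=|\tau(R^2q')|\,|d\omega/d\eta|\le2\|q'\|\eta^{-2/3}.$$
So the derivatives converge locally uniformly in $x$, at the stated rate.

Part (d). By (a), $(m,0)$ is a saddle of $F_0$ for $T=q(x)-i\eta$. Hence
$$2\log\Delta(q(x)-\omega)+\operatorname{Re}m^2=2\log\Delta(h(x)-i\eta)=2U(x)+2\int_0^\eta(b(t)-t)\,dt .$$
By (b), the last term is at most $2\eta b-\eta^2$, which equals $\operatorname{Re}m^2-\operatorname{Re}\omega^2$. ∎

The remaining two lemmas concern random matrices.

**Lemma 3.3.** *If $A_n$ converges to $a$, and $W_n$ is a Wigner matrix independent of $A_n$, then $(A_n,n^{-1/2}W_n)$ converges to $(a,s)$.*

*Proof.* Passing to almost surely convergent subsequences and conditioning, we may take $A_n$ deterministic. Put $X_n=n^{-1/2}W_n$ and take $K\ge2$ large enough for $A_n$.

If $W_n$ is as in Theorem 2.1(c), the moments of $X_n$ tend to those of $s$. So $n^{-1}\operatorname{tr}|X_n-\chi_K(X_n)|^p\to0$ for every $p\ge1$. The claim follows from Theorem 2.1(c) and Hölder's inequality.

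In general, truncate $\xi$, restore its mean and covariance by a real affine map, and replace the diagonal by independent signs. For any $\delta>0$, this produces $X_n'$ of the previous kind with $\limsup\mathbb E\|X_n-X_n'\|_2^2\le\delta$. The map $X\mapsto\chi_K(X)$ is Lipschitz for $\|\cdot\|_2$, and so is each moment on tuples of norm at most $K$. Let $\delta\to0$. ∎

Part (a) of the next lemma belongs to the line of results in [21, 22, 26]. We prove the version that we need, using the decoupling of [9] and the reduction to single rows used in [26]. Part (b) adapts an argument of Tao and Vu [25].

**Lemma 3.4.** *Let $W$ be an $n\times n$ Wigner matrix over $\mathbb F$. Let $M\in\mathbb C^{n\times n}$ be deterministic with $\|M\|\le n^2$, and with $M^\top=M$ if $\mathbb F=\mathbb R$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $T=M+W$. With probability tending to one, uniformly in $M$:*

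(a) *$\sigma_n\ge n^{-14}$;*

(b) *$\sigma_{n-k}\ge ck/\sqrt n$ for all integers $k$ with $\sqrt n\le k<n$.*

*Proof.* Call a random variable $\theta$ *basic* if it is distributed as $\xi$, as $\bar\xi$, or as the difference of two independent copies of one of them. No nonzero real-linear functional on $\mathbb F$ is almost surely constant on such a variable. By compactness, there is $c_0>0$ such that
$$\mathbb P(|\ell(\theta)-t|\le c_0)\le1-c_0\tag{3.10}$$
for all real $t$ and all real-linear $\ell:\mathbb F\to\mathbb R$ of norm one.

Let $\theta_j$ be independent basic variables. Let $\ell_j:\mathbb F\to\mathbb C$ be real-linear maps, at least $k$ of which have norm at least $t>0$. The Kolmogorov–Rogozin inequality [23], applied with (3.10) to the real parts or to the imaginary parts, gives
$$\mathbb P\Big(\Big|\sum_j\ell_j(\theta_j)\Big|\le t\Big)\le Ck^{-1/2}.\tag{3.11}$$

Part (a). For all but countably many $\delta$, every principal submatrix of $T+\delta I$ is almost surely invertible. Choosing $0<\delta\le n^{-14}$, we may assume this of $T$, provided that we prove $\sigma_n>n^{-13}$. Let $T_i$ be $T$ with row and column $i$ deleted, and put $p=\lceil n^{9/10}\rceil$.

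*Step 1.* Call a nonzero vector $v$ *spread* if at least $p$ of its coordinates have modulus at least $n^{-3}\|v\|$. Call a matrix *good* if its norm is at most $2n^2$ and both the matrix and its transpose have this property: every unit vector whose image has norm at most $1/n$, after deletion of some coordinate, is spread. We claim that, with probability tending to one, $T$ and all the $T_i$ are good.

The norm bound follows from Markov's inequality. The unit vectors supported on $p$ coordinates have an $n^{-3}$-net of size $\exp(Cp\log n)$. A unit vector that is not spread lies within $3n^{-5/2}$ of a point $v_0$ of this net. If it violates the property for $T$, then $Tv_0$ has norm at most $7n^{-1/2}$ after deletion of one coordinate.

For fixed $v_0$, the coordinates of $Tv_0$ outside the support of $v_0$ are independent. By (3.10), applied to a largest coordinate of $v_0$, each has modulus above $c_0n^{-1/2}$ with probability at least $c_0$. The bound $7n^{-1/2}$ allows this for only a bounded number of them, an event of probability at most $e^{-cn}$. The same argument applies to the $T_i$ and to the transposes. A union bound proves the claim.

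*Step 2.* Fix $i$, and condition on $W_{ii}$ and on a good $T_i$. Let $\Theta_i$ be the Schur complement of $T_i$ in $T$. We claim that
$$\mathbb P\big(|\Theta_i|\le\tfrac14n^{-7}\|T_i^{-1}\|\big)\le Cp^{-1/8}.\tag{3.12}$$
Put $Z=T_i^{-1}/\|T_i^{-1}\|$. Every row and every column of $Z$ is spread, because $T_i^\top$ or $T_i$ maps it to a multiple of a coordinate vector. Some column has norm at least $n^{-1}$. So $p$ rows have norm at least $n^{-4}$, and each of them has $p$ entries of modulus at least $n^{-7}$. For large $n$, a random choice shows that the indices can be split into sets $J$ and $J'$ so that $J$ contains at least $p/3$ of these rows, each with at least $p/3$ such entries in the columns $J'$.

Let $x$ be column $i$ of $W$ without its diagonal entry. Then $\Theta_i/\|T_i^{-1}\|$ equals $-x^*Zx$ plus a real-affine function of $x$. Let $x'$ be an independent copy of $x$, and put $\theta=x-x'$. By two applications of the Cauchy–Schwarz inequality, the fourth power of the probability in (3.12) is at most the probability that the event holds for all four vectors formed from $x_J$ or $x'_J$ and from $x_{J'}$ or $x'_{J'}$. In that case the alternating sum of the four values gives
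$$\Big|\sum_{j\in J}(\gamma_j\bar\theta_j+\gamma_j'\theta_j)\Big|\le n^{-7},\qquad\gamma_j=\sum_{k\in J'}Z_{jk}\theta_k,\quad\gamma_j'=\sum_{k\in J'}Z_{kj}\bar\theta_k .$$

By (3.11) and Markov's inequality, outside an event of probability $Cp^{-1/2}$, at least $p/6$ of the $\gamma_j$ have modulus above $n^{-7}$. The map $\theta\mapsto\gamma_j\bar\theta+\gamma_j'\theta$ has norm at least $|\gamma_j|$ on $\mathbb F$. Indeed, its norm on $\mathbb C$ is $|\gamma_j|+|\gamma_j'|$, and for $\mathbb F=\mathbb R$ we have $\gamma_j'=\gamma_j$ because $Z$ is symmetric. Applying (3.11) conditionally on $\theta_{J'}$ proves (3.12).

*Step 3.* Suppose that $T$ and all the $T_i$ are good and that $\sigma_n\le n^{-13}$. A corresponding unit right singular vector $v$ is spread. Row $i$ of $T^{-1}$ has norm at least $|v_i|/\sigma_n$, which is at least $n^{10}$ for $p$ indices $i$. By the block inversion formula, this norm is at most
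$$\frac{1+2n^2\|T_i^{-1}\|}{|\Theta_i|}\le\frac{4n^2\|T_i^{-1}\|}{|\Theta_i|}.$$
So, for $n\ge16$, the event in (3.12) occurs for $p$ indices. By Markov's inequality, this has probability at most $Cnp^{-9/8}$, which tends to zero.

Part (b). We first show a distance estimate. Let $x$ have independent coordinates distributed as $\xi$ or $\bar\xi$, let $v$ be a fixed vector, and let $\Pi$ be an orthogonal projection of rank at least $k/2$. Then
$$\mathbb P\big(\|\Pi(x+v)\|\le c\sqrt k\big)\le Ce^{-ck}.\tag{3.13}$$
The square of this probability is at most $\mathbb P(\|\Pi\theta\|\le2c\sqrt k)$, where $\theta=x-x'$. We may multiply the coordinates of $\theta$ by independent signs. Choose $c_1,C_1>0$ such that each index belongs to $J=\{j:c_1\le|\theta_j|\le C_1\}$ with probability at least $c_1$. By Chernoff's bound, $\sum_{j\in J}\|\Pi e_j\|^2\ge c_1k/4$ outside an event of probability $e^{-ck}$.

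Condition on such a $\theta$ and on the signs outside $J$. The norm of the projection is then a convex $C_1$-Lipschitz function of the remaining signs, with mean square at least $c_1^3k/4$. By Talagrand's inequality [24], such a function deviates from its median by more than $t$ with probability at most $4\exp(-t^2/(8C_1^2))$. This proves (3.13).

Now let $T'$ consist of the first $n-\lceil k/2\rceil$ rows of $T$, and let $d_i$ be the distance from its row $i$ to the span of its other rows. Deleting column $i$ does not increase $d_i$, and it makes row $i$ independent of the others. By (3.13) and a union bound, with probability tending to one, $d_i^2\ge ck$ for all $i$ and all $k\ge\sqrt n$. Then
$$\frac k2\,\sigma_{n-k}(T')^{-2}\le\sum_j\sigma_j(T')^{-2}=\operatorname{tr}(T'T'^*)^{-1}=\sum_id_i^{-2}\le\frac n{ck}.$$
Since $\sigma_{n-k}(T)\ge\sigma_{n-k}(T')$, part (b) follows. ∎

## 4. The limit measure near the real axis

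The mass of $\mu$ on the real axis is the jump of the normal derivative of $U$. Our first main result bounds this jump by the derivative of the inertia function, with the exact constant.

**Theorem 4.1** (The limit measure near the real axis). *Let $a_0,\dots,a_g\in\mathcal A$ be self-adjoint, and define $\iota$, $U$, and $\mu$ by (2.1). Then:*

(i) *Uniformly for $x$ in compact sets, as $y\to0$,*
$$U(x+iy)\le U(x)+\pi|y|\,|\iota'(x)|+O(|y|^{4/3}).$$

(ii) *The restriction of $\mu$ to $\mathbb R$ is at most $|\iota'(x)|\,dx$.*

(iii) *If $\iota'(x)\ne0$, there is a disc $D$ centered at $x$ with $\mu(D\setminus\mathbb R)=0$.*

*Proof.* We start with (i). Let $y\neq0$ be small, and put
$$Y=q(x+iy)-q(x)=iyq'(x)+O(y^2).$$
With the notation (3.7), the number $\gamma(\eta)=\operatorname{Im}\tau(VY)$ is continuous in $\eta$ and satisfies $|\gamma|\le\|Y\|$. So we can choose $\eta\in[y^2,y^2+\|Y\|]$ with $\eta=|\gamma(\eta)|+y^2$. Replacing $y$ by $-y$ replaces $Y$ by $Y^*$ and does not change $U(x+iy)$. We may therefore assume that $\gamma\le0$, that is,
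$$\eta+\gamma=y^2.\tag{4.1}$$

We apply (3.2) to $T=q(x)+Y$, choosing $\alpha=\operatorname{Re}\omega$ and writing $\beta=b+t$. Then $X(\alpha,\beta,r)=X_0+E$, where
$$X_0=\begin{bmatrix}0&q(x)-\omega\\ q(x)-\bar\omega&0\end{bmatrix},\qquad E=\begin{bmatrix}ir&Y-it\\ Y^*+it&ir\end{bmatrix}.$$
We have $X_0^{-1}=\left[\begin{smallmatrix}0&R^*\\R&0\end{smallmatrix}\right]$ and $(X_0X_0^*)^{-1}=\operatorname{diag}(V,V)$. By Lemma 3.2(a),
$$\begin{aligned}\operatorname{Re}\tau_2(X_0^{-1}E)&=2\operatorname{Re}\tau(RY)+2t(b-\eta),\\ \tfrac12\tau_2\big((X_0X_0^*)^{-1}EE^*\big)&\le\Big(1-\frac\eta b\Big)(t^2+r^2)-2t\gamma+\|Y\|^2 .\end{aligned}$$
Insert these in (3.4) and add $\alpha^2-(b+t)^2-r^2$. By Lemma 3.2(d),
$$F_0(\alpha+i\beta,r)\le2U(x)+2\operatorname{Re}\tau(RY)+\|Y\|^2-2t(\eta+\gamma)-\frac\eta b(t^2+r^2).$$
By (4.1), the last two terms add up to at most $by^4/\eta\le by^2$, for all $t$ and $r$. Since $b\le1+\eta$, formula (3.2) gives
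$$U(x+iy)\le U(x)+\operatorname{Re}\tau(RY)+O(y^2)=U(x)-y\operatorname{Im}\tau(Rq'(x))+O(y^2).$$
As $\eta=O(|y|)$, Lemma 3.2(c) proves (i).

To prove (ii), let $\varphi\ge0$ be smooth with compact support in $\mathbb R$, and let $\delta>0$. Then
$$\begin{aligned}2\pi\int\varphi(x)(\delta-|y|)_+\,d\mu={}&\int\varphi(x)\big(U(x+i\delta)+U(x-i\delta)-2U(x)\big)\,dx\\&+\iint\varphi''(x)(\delta-|y|)_+\,U(x+iy)\,dx\,dy .\end{aligned}$$
For smooth $U$ this is integration by parts, and it extends to continuous subharmonic $U$ by mollification. The left-hand side is at least $2\pi\delta\int_{\mathbb R}\varphi\,d\mu$. By (i), the right-hand side is at most $2\pi\delta\int\varphi|\iota'|\,dx+O(\delta^{4/3})$. Divide by $2\pi\delta$ and let $\delta\to0$.

Finally, we prove (iii). Let $\omega_0=\lim_{\eta\downarrow0}\omega$. Since $\operatorname{Im}\tau(Rq')=b\,\tau(Vq')$ and $\tau(V)\le1$, the hypothesis $\iota'(x)\ne0$ forces $\operatorname{Im}\omega_0>0$. So $R$ and $V$ have limits $R_0$ and $V_0$, with
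$$\omega_0=\tau(R_0),\qquad\tau(V_0q'(x))=\frac{\pi\iota'(x)}{\operatorname{Im}\omega_0}.$$
By (3.9), $\tau(R_0^2)\ne1$. The implicit function theorem gives a holomorphic function $\zeta(z)$ near $x$ such that $\zeta(x)=\omega_0$ and $\zeta(z)=\tau(R_z)$, where $R_z=(q(z)-\zeta(z))^{-1}$. Taking imaginary parts, we find, as $z\to x$,
$$\operatorname{Im}\zeta(z)\,\big(1-\tau(R_z^*R_z)\big)=-\tau\big(R_z^*(\operatorname{Im}q(z))R_z\big)=-\operatorname{Im}z\,\Big(\frac{\pi\iota'(x)}{\operatorname{Im}\omega_0}+o(1)\Big).$$
Hence $\tau(R_z^*R_z)<1$ on the half of a small disc where $\iota'(x)\operatorname{Im}z<0$. There, $(\zeta(z),0)$ is a saddle for $T=q(z)$, and Proposition 3.1 gives
$$U(z)=\log\Delta(q(z)-\zeta(z))+\tfrac12\operatorname{Re}\zeta(z)^2 .$$
This function is harmonic. By symmetry, $U$ is also harmonic on the other half-disc. ∎

## 5. The eigenstructure of the perturbed polynomials

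If $\mathcal P_n$ is regular, let $\mu_n$ be $1/n$ times the counting measure of its finite eigenvalues, with multiplicities. If it is singular, set $\mu_n$ and all the counts equal to zero. The following is our second main result.

**Theorem 5.1** (Typical eigenstructure of Hermitian matrix polynomials). *Let $A_{0,n},\dots,A_{g,n}$ be possibly random Hermitian matrices over $\mathbb F$ that converge to $a_0,\dots,a_g$. Let $W_n$ be a Wigner matrix over $\mathbb F$ independent of them, and set*
$$\mathcal P_n(\lambda)=n^{-1/2}W_n+\sum_{k=0}^g\lambda^kA_{k,n}.$$
*Then $\mathcal P_n$ is regular with probability tending to one, and the following hold, with all limits in probability.*

(i) *$\int f\,d\mu_n\to\int f\,d\mu$ for every continuous $f$ with compact support in $\mathbb C$.*

(ii) *For every bounded interval $I$,*
$$\frac{N_\pm(I)}n\to\int_I(\iota'(x))_\pm\,dx,\qquad\frac{N_*(I)}n\to0 .$$

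(iii) *The restriction of $\mu$ to $\mathbb R$ equals $|\iota'(x)|\,dx$. The restrictions of $\mu_n$ to $\mathbb C\setminus\mathbb R$ converge, in the sense of* (i)*, to the restriction of $\mu$ to $\mathbb C\setminus\mathbb R$.*

(iv) *If $\Delta(a_g)>0$, then $\mu(\mathbb C)=g$, the infinite eigenvalue has multiplicity $o(n)$, and* (i)–(iii) *hold for all bounded continuous $f$ and all intervals $I$.*

*Proof.* We start with (i). Put $u_n(z)=n^{-1}\log|\det\mathcal P_n(z)|$. Fix $z\in\mathbb C$, and let $\sigma_j$ be the singular values of $\mathcal P_n(z)$.

By Lemma 3.3, $\mathcal P_n(z)$ is within $o(1)$, in $\|\cdot\|_2$, of a matrix of bounded norm whose $*$-moments tend to those of $h(z)$. The function $t\mapsto\log(t^2+\varepsilon^2)$ is Lipschitz. So the Hoffman–Wielandt inequality for singular values gives, for each $\varepsilon>0$,
$$\frac1n\sum_j\log(\sigma_j^2+\varepsilon^2)\to\tau\log(|h(z)|^2+\varepsilon^2).$$

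Next, condition on the $A_{k,n}$ and apply Lemma 3.4 with $M=\sqrt n\sum_kz^kA_{k,n}$. This matrix is symmetric if $\mathbb F=\mathbb R$, and $\|M\|\le Cn$ with probability tending to one. Thus, with probability tending to one, $\mathcal P_n(z)$ is invertible and
$$0\le\frac1n\sum_j\log(\sigma_j^2+\varepsilon^2)-2u_n(z)\le\frac{C\log n}{\sqrt n}+\int_0^1\log\Big(1+\frac{\varepsilon^2}{c^2t^2}\Big)dt .$$
In particular, $\mathcal P_n$ is regular. The integral tends to zero with $\varepsilon$, so (3.3) shows that $u_n(z)\to U(z)$ in probability.

The $u_n$ are subharmonic. With probability tending to one, they satisfy
$$u_n(z)\le\log\|\mathcal P_n(z)\|_2\le C+g\log(1+|z|)\qquad\text{for all }z.$$
By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this bound eventually holds and $u_n\to U$ almost everywhere. A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [16, Theorem 4.1.9]. Since $U$ is finite, $u_n\to U$ in $L^1_{\rm loc}$ along our subsequence. As $\mu_n=\nabla^2u_n/(2\pi)$, this proves (i).

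Now we prove (ii). Any fixed point is not an eigenvalue with probability tending to one, so we may assume that $I$ is compact. Apply (i) to continuous functions decreasing to $\mathbf 1_I$. With Theorem 4.1(ii), this gives
$$\frac{N(I)}n=\mu_n(I)\le\mu(I)+o(1)\le\int_I|\iota'|\,dx+o(1).\tag{5.1}$$

Let $O_\pm(I)$ be the number of real blocks in $I$ of odd size and sign $\pm$. Let $n_+(x)$ be the number of positive eigenvalues of the matrix $\mathcal P_n(x)$. If $x<x'$ are not eigenvalues of $\mathcal P_n$, the definition of the signs gives
$$n_+(x')-n_+(x)=O_+([x,x'])-O_-([x,x']).$$
By Lemma 3.3, the eigenvalue distribution of $\mathcal P_n(x)$ tends to the distribution of $h(x)$, which has no atoms. So $n_+(x)/n\to\iota(x)$. For every fixed partition $x_0<\dots<x_l$ of $I$, it follows that
$$\frac{O_\pm(I)}n\ge\sum_j\big(\iota(x_j)-\iota(x_{j-1})\big)_\pm-o(1).$$
Since $\iota$ is continuously differentiable, refining the partition gives
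$$\frac{O_\pm(I)}n\ge\int_I(\iota')_\pm\,dx-o(1).\tag{5.2}$$

Because $O_++O_-\le N$, all the inequalities in (5.1) and (5.2) are equalities up to $o(1)$. An odd block of size greater than one has size at least three. Hence
$$\tfrac23N_*(I)\le N(I)-O_+(I)-O_-(I)=o(n),\qquad0\le O_\pm(I)-N_\pm(I)\le N_*(I).$$
This proves (ii).

Equality in (5.1) gives $\mu(I)=\int_I|\iota'|\,dx$ and $\mu_n(I)\to\mu(I)$ for all compact intervals. So the restrictions of $\mu_n$ to $\mathbb R$ converge to that of $\mu$. Subtracting them in (i) proves (iii).

For (iv), the function $v\mapsto\log\Delta(v^gh(1/v))$ is subharmonic on $\mathbb C$, with the finite value $\log\Delta(a_g)$ at $v=0$. Its means over small circles centered at $0$ are therefore bounded. So the mean of $U$ over $|z|=\rho$ is $g\log\rho+O(1)$ as $\rho\to\infty$, and Jensen's formula gives $\mu(\mathbb C)=g$. There are $gn$ eigenvalues in all. By (i), for every $\delta>0$ some fixed disc contains all but $\delta n$ of them, with probability tending to one. This proves (iv). ∎

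By Lemma 3.3, the $A_{k,n}$ may themselves contain independent normalized Wigner summands. If $A_{g,n}$ contains one, then $\Delta(a_g)>0$ by (3.2).

For deterministic coefficients, no convergence hypothesis is needed. Given $\mathcal Q_n(\lambda)=\sum_k\lambda^kA_{k,n}$, let $\iota_n$, $U_n$, and $\nu_n$ be the inertia function, the potential, and the measure in (2.1) for $\mathcal A=M_n(\mathbb C)$ and $a_k=A_{k,n}$. They can be computed from $n\times n$ matrices alone. The potential is given by (3.2) with $T=\mathcal Q_n(z)$, and
$$\iota_n'(x)=\lim_{\eta\downarrow0}\frac1{\pi n}\operatorname{Im}\operatorname{tr}\big(\mathcal Q_n'(x)(\mathcal Q_n(x)-\omega)^{-1}\big),$$
where $\omega$ is the solution in the upper half-plane of $\omega=i\eta+n^{-1}\operatorname{tr}(\mathcal Q_n(x)-\omega)^{-1}$.

**Corollary 5.2.** *Let $\mathcal Q_n$ be deterministic Hermitian matrix polynomials over $\mathbb F$, of degree at most $g$, whose coefficients have uniformly bounded norms. Let $\mathcal P_n=\mathcal Q_n+n^{-1/2}W_n$, with $W_n$ a Wigner matrix over $\mathbb F$. For every bounded interval $I$ and every continuous $f$ with compact support, the quantities*
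$$\frac{N_\pm(I)}n-\int_I(\iota_n')_\pm\,dx,\qquad\frac{N_*(I)}n,\qquad\int f\,d\mu_n-\int f\,d\nu_n$$
*tend to zero in probability.*

*Proof.* It suffices to consider a subsequence along which the coefficients converge to some $a$. By freeness, the moments of $(A_n,s)$ tend to those of $(a,s)$. By polynomial approximation, the regularized quantities in (3.3) and (3.8) converge for fixed $\varepsilon$ and $\eta$. The errors in (3.3) and in Lemma 3.2(c) are uniform in $n$. Hence $U_n\to U$ and $\iota_n'\to\iota'$ pointwise. Both sequences are locally uniformly bounded, by (3.2) and Lemma 3.2(a). The claim follows from dominated convergence and Theorem 5.1. ∎

We can now say which generic eigenstructure occurs.

**Corollary 5.3** (The typical generic bundle). *In Theorem 5.1, let $g=1$ and $\Delta(a_1)>0$, and suppose that the pair of coefficients of $\mathcal P_n$ has a density. Then, almost surely, $\mathcal P_n\in\mathcal B_{c_n,d_n}$ for some $c_n$ and $d_n$. Moreover, in probability,*
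$$\frac{c_n}n\to\int_{\mathbb R}(\iota')_+\,dx,\qquad\frac{d_n}n\to\frac12\Big(1-\int_{\mathbb R}|\iota'|\,dx\Big).$$

*Proof.* The pencils without $n$ distinct finite eigenvalues form a proper algebraic set, which has probability zero. Outside it, $c_n=N_+(\mathbb R)$ and $n-2d_n=N(\mathbb R)$. Apply Theorem 5.1(iv). ∎

## 6. Illustration of the theoretical results

In these examples, all Wigner matrices are independent and over the same field. We write $F_{\rm sc}$ for the distribution function of the semicircle law on $[-2,2]$.

**Example 1** (Shifted random pencils). The Wigner version of the first experiment in [10, Section 7] is
$$(tI+n^{-1/2}W_0)+\lambda(tI+n^{-1/2}W_1),\qquad t\ge0 .$$
Here $h(x)$ is semicircular with mean $t(1+x)$ and variance $1+x^2$. So
$$\iota(x)=F_{\rm sc}\Big(\frac{t(1+x)}{\sqrt{1+x^2}}\Big),$$
which is nondecreasing for $x<1$ and nonincreasing for $x>1$. By Theorem 5.1(iv),
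$$\frac{N_+(\mathbb R)}n\to F_{\rm sc}(\sqrt2\,t)-F_{\rm sc}(-t),\qquad\frac{N_-(\mathbb R)}n\to F_{\rm sc}(\sqrt2\,t)-F_{\rm sc}(t).$$
The limiting proportion of real eigenvalues is $2F_{\rm sc}(\sqrt2\,t)-1$. It grows continuously from $0$ and reaches $1$ at $t=\sqrt2$.

**Example 2** (Centered coefficients). Let $\mathcal P_n(\lambda)=n^{-1/2}\sum_{k=0}^g\lambda^kW_k$. Then $\iota\equiv1/2$, so only $o(n)$ eigenvalues are real. This includes symmetric matrices of random signs.

Put $v^2=\sum_k|z|^{2k}$. Up to a unimodular factor, $h(z)$ is an elliptic element of variance $v^2$. By [4], its Brown measure is the image of the uniform distribution on the unit disc under $\zeta\mapsto v(\zeta+t\bar\zeta)$, for some $t\in[0,1]$. Integrating $\log|\cdot|$ gives
$$U(z)=\tfrac12\log\sum_{k=0}^g|z|^{2k}-\tfrac12 .$$
For pencils, $\mu$ has density $\pi^{-1}(1+|z|^2)^{-2}$. So the eigenvalues of a Wigner pencil become uniformly distributed on the Riemann sphere.

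**Example 3** (The law of Feinberg and Riser). Let $J_n$ be diagonal with entries $\pm1$, and suppose that $n^{-1}\operatorname{tr}J_n\to\kappa\in(-1,1)$. The eigenvalues of $n^{-1/2}J_nW_n$ are those of the pencil $\lambda J_n-n^{-1/2}W_n$. Thus $q(z)=zJ$, with $J^2=1$ and $\tau(J)=\kappa$. Set
$$\Omega=\Big\{z=x+iy:\ y\ne0,\ \ |z|^2+\frac{\kappa^2}{4y^2}<1\Big\}.$$
For $z\in\Omega$, take $\zeta=i\beta$ with $\beta=-\kappa/(2y)$, and take $r^2=1-|z|^2-\beta^2$. Then $|\pm z-\zeta|^2+r^2=1\pm\kappa$, and (3.1) holds with $w=1$ and $\varepsilon=0$. By Proposition 3.1, $U(z)=|z|^2/2+\text{const}$ on $\Omega$. So $\mu$ has density $1/\pi$ there.

The inequality defining $\Omega$ can be written as
$$x^2+\Big(y-\frac{|\kappa|}{2y}\Big)^2<1-|\kappa| .$$
For every $\rho>0$, the set of $y$ with $|y-|\kappa|/(2y)|<\rho$ has length $2\rho$. Hence $\mu(\Omega)=1-|\kappa|$.

On the other hand, $\iota(\pm\infty)=(1\pm\kappa)/2$, so $\mu(\mathbb R)\ge|\kappa|$. Since $\mu(\mathbb C)=1$, equality holds, $\iota$ is monotone, and $\mu$ has no other mass. Thus there are $|\kappa|n+o(n)$ real eigenvalues, all but $o(n)$ of them have the sign of $\kappa$, and the non-real eigenvalues become uniformly distributed on $\Omega$. This proves the law predicted in [11] for Gaussian entries and shows that it holds for every Wigner distribution.

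## 7. Conclusions

For Hermitian matrix polynomials of fixed degree with bounded coefficients, Wigner noise of a fixed level leaves in each bounded interval only the real eigenvalues that the inertia forces, up to $o(n)$. Their density and their signs are given by the derivative of the inertia function, and the rest of the spectrum is described by the min–max formula (3.2). For pencils, under the hypotheses of Corollary 5.3, this determines the parameters of the generic bundle up to $o(n)$.

Our limits hold in probability and come without a rate. We have not treated noise levels that tend to zero with $n$. For discrete entries we count the real blocks, but we do not prove that all the eigenvalues are simple.
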